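# The Message Complexity of Distributed Nonlinear Filtering for Smooth Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter can be losslessly decomposed into local filters, so a sensor network can recover the centralized estimate from a fixed number of local statistics. This paper determines what replaces this property for nonlinear systems. We consider a diffusion with smooth coefficients of bounded derivatives and bounded noise intensity. A fixed set of sensors observes it in independent white noises over a fixed horizon, and each sensor then estimates a function of the final state. Let $\kappa$ be the first order at which a commutator built from two different sensors and the filtering operator is not a constant. If $\kappa$ is finite and the estimated function meets an explicit nondegeneracy condition, the least excess mean square error attainable with $B$ bits has the exact order $B^{-(2\kappa+1)}$. Non-interactive broadcasts attain this order, and no interactive protocol improves it. A similar law, with an index $\kappa_0\le\kappa$, holds for real-valued linear messages. For nondegenerate process noise in dimension $n$, either $\kappa_0\le 4n-1$, or the optimal estimate is an exact function of a sum of linear local filters of order at most $2n$.

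## I. Introduction

A basic question in distributed estimation is how much the sensors must communicate in order to do as well as a center that sees all measurements. For linear Gaussian systems the answer is very favorable. The Kalman estimate is a linear combination of local filters, each driven by one sensor [1]–[4]. A sensor can therefore stay silent for a long time and then summarize its record, without loss, by a vector of fixed size. Yan, Mo and Ishii [5] build an event-based estimator on this decomposition, and study how accuracy degrades when the message size is constrained.

These constructions rely on superposition, whereas many sensing problems are nonlinear. The nonlinear fusion formulas of [6] combine entire conditional densities. Practical schemes use Gaussian mixtures or particles [7], [8]. To our knowledge, the order of communication needed to approach the optimal nonlinear filter has not been determined.

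Two other lines of work are close to this question. The first is the theory of finite-dimensional filters and estimation algebras [9]–[13]. It asks whether a centralized filter has an exact finite-dimensional realization, and gives no approximation rate when the answer is negative. The second is the numerical analysis of stochastic equations. Clark and Cameron [14] showed that noncommuting noise limits the accuracy obtainable from Brownian increments. Dickinson [15] treated general linear information for the Lévy area, and higher orders are possible under commutativity [16]. For the filter itself there are time discretizations of first order [17] and of arbitrary order [18], although the latter retain stochastic integrals against the whole observation path. None of these results limits sensors that compute arbitrary functions of their records and respond to one another.

This paper studies the question for continuous-time models satisfying Assumption 1 below. The horizon and the number of sensors are fixed, and the estimate is required at the end of the horizon. The contributions are as follows.

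1) We introduce a coupling index $\kappa$, computed by differentiating the model. On a short time interval the optimal filter separates into single-sensor contributions up to an order set by $\kappa$, and we identify the first term that does not separate.

2) We give a non-interactive algorithm whose excess mean square error with $B$ bits is $O(B^{-(2\kappa+1)})$. If $\kappa=\infty$, every polynomial rate is attainable.

3) Under an explicit sensitivity condition on the estimated function, we prove the matching lower bound for all interactive protocols. It covers event-based protocols once their timing information is counted. The corresponding exact order is also obtained for real-valued linear messages, in which message complexity is measured in [5].

4) For nondegenerate process noise, we show that a lossless decomposition into linear local filters exists if and only if finitely many explicit commutators are constants. No observability assumption is needed.

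The proofs borrow commutator expansions from the numerical literature above, the resampling argument of Efron and Stein [19], and the bit allocation of functional quantization [20]. The two-party bound in Lemma 6 is a variant of the gap-Hamming lower bound [21], [22].

Section II states the problem and Section III develops the decomposition. The algorithm and the lower bounds are in Sections IV and V. Section VI treats lossless decomposition, Section VII gives examples, and Section VIII concludes.

*Notations:* $\mathcal P$ is the space of smooth functions on $\mathbb R^n$ whose derivatives of all orders, including order zero, grow at most polynomially. $\mathcal D$ is the algebra of differential operators with coefficients in $\mathcal P$. A function is identified with multiplication by it, and an operator is *scalar* if it is multiplication by a constant. We write $\mathrm{ad}_L X=[L,X]=LX-XL$. The positive constants $c,C$ may change from line to line. They may depend on the model, the horizon, the estimated function and fixed parameters such as moment orders, but not on the communication budget or the time step.

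## II. Problem Formulation

### A. System setup

The state $x(t)\in\mathbb R^n$ and the scalar measurements of $m\ge2$ sensors obey

$$dx=f(x)\,dt+\sigma(x)\,dw,\qquad x(0)\sim\mu,\tag{1}$$

$$dy_i=h_i(x)\,dt+dv_i,\qquad y_i(0)=0,\quad i=1,\dots,m.\tag{2}$$

Here $w,v_1,\dots,v_m$ are standard Brownian motions, independent of each other and of $x(0)$. We stack the $h_i$ and the $y_i$ into $h$ and $y$. The following assumption is in force throughout.

**Assumption 1.** The functions $f,\sigma,h$ are smooth, their derivatives of every positive order are bounded, and $\sigma$ is bounded. Moreover, $\int e^{c|z|^2}\mu(dz)<\infty$ for some $c>0$.

The system may be unstable or unobservable, and $\sigma$ may be singular. Linear Gaussian systems are included. Fix a horizon $T>0$ and a function $\varphi\in\mathcal P$, for instance a coordinate of the state. By Gronwall's inequality, $\sup_{t\le T}|x(t)|$ has a Gaussian tail.

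### B. Fundamental limit: the centralized filter

Let $\mathbb P$ be the law of (1)–(2). Under the reference law $\mathbb P_0$, the state has the same distribution and $y$ is an independent standard Brownian motion. Let $\mathbb E^w$ integrate over the process noise only, and let $x^{s,z}$ solve (1) from $z$ at time $s$. Define

$$(U_{s,t}g)(z)=\mathbb E^w\big[\Lambda_{s,t}\,g(x^{s,z}(t))\big],\qquad \Lambda_{s,t}=\exp\Big(\int_s^t h(x^{s,z})^Tdy-\tfrac12\int_s^t|h(x^{s,z})|^2d\tau\Big).\tag{3}$$

Put $\rho_t(g)=\mu(U_{0,t}g)$ and $\pi_t=\rho_t/\rho_t(1)$. By the Kallianpur–Striebel formula [23], the optimal centralized estimate is

$$F=\mathbb E[\varphi(x(T))\mid y]=\pi_T(\varphi),$$

where $y$ denotes the record on $[0,T]$. The law of $y$ under $\mathbb P$ has density $\rho_T(1)>0$ with respect to its law under $\mathbb P_0$.

We also use the robust form of the filter [24]. For $g\in\mathcal P$, $\rho_T(g)$ has a version that is continuous in $y$ for the supremum norm and is given by (3), with an ordinary integral, when $y$ is Lipschitz. It is obtained by integrating $\int h^Tdy$ by parts. The required exponential moments exist because $h(x(t))$ has a bounded diffusion coefficient and a drift with a Gaussian tail.

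### C. Communication protocols

A *$B$-bit protocol* is a sequence of at most $B$ one-bit broadcasts, heard by all sensors. The earlier bits and an independent shared random seed determine who speaks next and when the protocol stops. Each bit is an arbitrary measurable function of the seed, the earlier bits and the speaker's entire record. Finally, sensor $j$ outputs a function $\hat F_j$ of the seed, the bits and $y_j$.

A *linear protocol with $q$ messages* is defined in the same way, except that each message is a real number $\int_0^T\theta\,dy_i$. The speaker $i$ and the kernel $\theta\in L^2[0,T]$ are determined by the seed and the earlier messages. The outputs may be nonlinear.

By orthogonality, the mean square error of $\hat F_j$ exceeds that of $F$ by $\mathbb E(\hat F_j-F)^2$. We study

$$\mathcal E(B)=\inf\,\max_j\ \mathbb E(\hat F_j-F)^2,$$

where the infimum is over $B$-bit protocols, and the same quantity $\mathcal E_{\rm lin}(q)$ for linear protocols. Throughout, $B,q\ge1$.

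**Remark 1.** On a connected graph, a broadcast can be relayed with at most $m$ transmissions, so the topology affects only constants. An event-based scheme that sends at most $E$ packets of $b$ bits, on a clock with $D\ge2$ ticks, is a protocol with $B=O(E(b+m\log D))$. Indeed, before each packet, every sensor can announce the tick at which it would be triggered if it heard nothing more.

### D. The coupling index

Let $\mathcal A=f^T\nabla+\frac12\operatorname{tr}(\sigma\sigma^T\nabla^2)$ and $L=\mathcal A-\frac12|h|^2$. Define

$$X_{l,r}=\mathrm{ad}_L^r\,h_l,\qquad \Omega_r^{il}=[h_i,X_{l,r}],\tag{4}$$

$$\begin{aligned}\kappa&=\inf\{r:\ \Omega_r^{il}\text{ is not scalar for some }i\ne l\},\\ \kappa_0&=\inf\{r:\ \Omega_r^{il}\text{ is not scalar for some }i,l\}.\end{aligned}\tag{5}$$

Then $1\le\kappa_0\le\kappa\le\infty$. The two indices agree, for example, if every sensor has a duplicate in the network.

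Suppose that $\Omega_j^{il}$ is scalar for all $j<r$. Since $\mathrm{ad}_L$ is a derivation that annihilates scalars, induction gives

$$[X_{i,j},X_{l,j'}]=(-1)^j\,\Omega^{il}_{j+j'}\quad(j+j'\le r),\qquad \Omega_r^{li}=(-1)^{r+1}\Omega_r^{il}.\tag{6}$$

A lower bound needs some condition on $\varphi$, since a constant can be estimated without communication. We call $\varphi$ *sensitive* to $\Omega\in\mathcal D$ if

$$\pi_T(\Omega\varphi)\ne\pi_T(\varphi)\,\pi_T(\Omega1)\quad\text{with positive probability.}\tag{7}$$

When $\Omega$ is a function, this says that its posterior covariance with $\varphi$ is not identically zero. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $\Omega\in\mathcal D$ be nonscalar.*

1. *If $\mu(\Omega\varphi)\ne\mu(\varphi)\mu(\Omega1)$, then $\varphi$ is sensitive to $\Omega$ for all sufficiently small $T$. Such $\mu$ and $\varphi$ always exist.*
2. *Let $\mu$ and $T$ be arbitrary. Suppose that $\Omega$ is a function and that $\Omega(x(T))$ is not almost surely constant. Then the insensitive $\varphi$ form a proper linear subspace of $\mathcal P$. If also $h$ is injective, at least one of $h_1,\dots,h_m$ is sensitive.*

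## III. A Local Decomposition of the Nonlinear Filter

This section describes how $F$ depends on the measurements in one short time interval. The norm of $L^p(\mathbb P_0)$ is written $\|\cdot\|_p$. We write $V=\mathcal O(\eta)$ if $\|V\|_p\le C_p\eta$ for every finite $p$, uniformly in the time indices.

Let $u_t^\varphi=U_{t,T}\varphi$. For $0\le s\le t\le T$ and $D\in\mathcal D$, define

$$\ell^\varphi_{s,t}(D)=\frac{\rho_s(Du_t^\varphi)}{\rho_s(u_t^1)}.$$

This quantity does not depend on the increments of $y$ within $[s,t]$. The following bounds are proved in Appendix B.

**Lemma 2.**

1. *There is $\alpha>0$ such that $\mathbb E_0[\rho_t(1)^{1+\alpha}+\rho_t(1)^{-\alpha}]\le C$ for $t\le T$. Hence, with $p'=p(1+\alpha)/\alpha$, every function $V$ of $y$ and the seed satisfies $\|V\|_{L^p(\mathbb P)}\le C\|V\|_{p'}$ and $\|V\|_p\le C\|V\|_{L^{p'}(\mathbb P)}$.*
2. *$\ell^\varphi_{s,t}(D)=\mathcal O(1)$, and it is continuous in $(s,t)$ in every $L^p(\mathbb P_0)$ with $p<\infty$.*
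3. *The function $u_t^\varphi$ is almost surely smooth, and $|Du_t^\varphi(z)|\le G(1+|z|)^C$ for all $z$. Here $G$ depends only on the increments of $y$ after $t$, and $\mathbb E_0G\le C$.*

### A. The algebraic decomposition

Let $b$ be a standard Brownian motion in $\mathbb R^m$ on $[0,1]$. Let $S(t)$ be the formal power series in $\varepsilon$, with coefficients in $\mathcal D$, that solves the Stratonovich equation

$$dS=S\Big(\varepsilon^2L\,dt+\varepsilon\sum_ih_i\circ db_i\Big),\qquad S(0)=1.\tag{8}$$

Fix an integer $r\ge1$ and put

$$Q_{il}=\int_0^1\!\!\int_0^t\frac{(t-s)^r}{r!}\,db_i(s)\,db_l(t).\tag{9}$$

We treat two choices of local statistics $M=(M_1,\dots,M_m)$ together.

- **Case N** requires $r\le\kappa$. The vector $M_i$ lists the iterated Stratonovich integrals of $(t,b_i)$ over $[0,1]$ of length at most $2r+2$. Set $\chi_{il}=1$ for $i<l$, and $\chi_{il}=0$ otherwise.
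- **Case L** requires $r\le\kappa_0$. Here $M_i=(\int_0^1t^j\,db_i)_{0\le j\le r}$. Set $\chi_{il}=1/2$ for all $i,l$.

In both cases $M_i$ depends on $b_i$ alone and includes $b_i(1)$.

**Lemma 3.** *In either case,*

$$S(1)=e^{\lambda}\Big(\bar S+\varepsilon^{2r+2}\sum_{i,l}\chi_{il}Q_{il}\Omega_r^{il}\Big)\mod\varepsilon^{2r+3}.\tag{10}$$

*Here $\lambda$ is a scalar series without constant term. The series $\bar S$ has constant term $1$, and its coefficients are $\mathcal D$-valued polynomials in $M$.*

*Proof.* We argue for piecewise smooth $b$. Each coefficient of (10) is an identity between polynomials in iterated integrals, so it passes to Stratonovich integrals by piecewise linear approximation.

Put $W(t)=S(t)e^{-t\varepsilon^2L}$ and $H_i(t)=e^{t\varepsilon^2\mathrm{ad}_L}h_i$. Then $dW=\varepsilon W\sum_iH_i\,db_i$. For $i\neq l$ in Case N, and for all $i,l$ in Case L,

$$[H_i(s),H_l(t)]=e^{s\varepsilon^2\mathrm{ad}_L}[h_i,H_l(t-s)]=\text{scalar}+\varepsilon^{2r}\frac{(t-s)^r}{r!}\Omega_r^{il}+O(\varepsilon^{2r+2}).\tag{11}$$

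Let $Q_{il}(t)$ be (9) with upper limit $t$. We construct $\bar W$ and a scalar series $\lambda(t)$, with $\bar W(0)=1$ and $\lambda(0)=0$, such that

$$\bar W^{-1}d\bar W=\varepsilon\sum_iH_i\,db_i-d\lambda-\varepsilon^{2r+2}\sum_{i,l}\chi_{il}\Omega_r^{il}\,dQ_{il}(t)+O(\varepsilon^{2r+3}).\tag{12}$$

In Case N, let $dW_i=\varepsilon W_iH_i\,db_i$ with $W_i(0)=1$, and put $\bar W=W_m\cdots W_1$. Then

$$\bar W^{-1}d\bar W=\varepsilon\sum_l(W_{l-1}\cdots W_1)^{-1}H_l\,(W_{l-1}\cdots W_1)\,db_l.$$

For fixed $t$ and $i<l$, the series $Y(s)=W_i(s)^{-1}H_l(t)W_i(s)$ satisfies $dY=-\varepsilon[H_i(s),Y]\,db_i(s)$. Iterate this equation and use (11). Scalars vanish in all nested commutators, so

$$Y(t)=H_l(t)+\text{scalar}-\varepsilon^{2r+1}\Omega_r^{il}\int_0^t\frac{(t-s)^r}{r!}db_i(s)+O(\varepsilon^{2r+2}).$$

Applying this successively for $i=l-1,\dots,1$ gives (12).

In Case L, put $\Psi(t)=\varepsilon\sum_i\int_0^tH_i\,db_i$ and $\bar W=e^\Psi$. Then

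$$\bar W^{-1}d\bar W=d\Psi-\tfrac12[\Psi,d\Psi]+\tfrac16[\Psi,[\Psi,d\Psi]]-\cdots.$$

By (11), the third and later terms are $O(\varepsilon^{2r+3})$, and (12) follows again.

In both cases (12) yields

$$d(e^\lambda\bar WW^{-1})=-\varepsilon^{2r+2}\sum_{i,l}\chi_{il}\Omega_r^{il}\,dQ_{il}(t)+O(\varepsilon^{2r+3}).$$

Integration gives (10), where $\bar S$ is $\bar W(1)e^{\varepsilon^2L}$ truncated after order $2r+2$. Up to this order, the coefficients of $W_i(1)$ in Case N, and of $\Psi(1)$ in Case L, are affine in $M$. ∎

### B. Decomposition of the estimate

Divide $[0,T]$ into $N$ cells of length $\delta=T/N$, with endpoints $t_k=k\delta$. Under $\mathbb P_0$, the rescaled records

$$b^k(t)=\delta^{-1/2}\big(y(t_{k-1}+\delta t)-y(t_{k-1})\big),\qquad 0\le t\le1,$$

are independent standard Brownian motions. Let $M^k$ and $Q_{il}^k$ be the above statistics of $b^k$. Define

$$\gamma^{il}(s,t)=\ell_{s,t}^\varphi(\Omega_r^{il})-\ell_{s,t}^\varphi(1)\,\ell_{s,t}^1(\Omega_r^{il}),\qquad\gamma_k^{il}=\gamma^{il}(t_{k-1},t_k).\tag{13}$$

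**Lemma 4.** *In either case, for every $k$,*

$$F=p_k(M^k)+\delta^{r+1}\sum_{i,l}\chi_{il}\gamma_k^{il}Q_{il}^k+\mathcal O(\delta^{r+3/2}).\tag{14}$$

*Here $p_k$ is a polynomial of bounded degree. Its coefficients and the $\gamma_k^{il}$ are $\mathcal O(1)$ and depend only on the cells other than $k$.*

The proof is in Appendix C.

**Remark 2.** The factor $e^\lambda$ in (10) can couple different sensors, even for a linear system. It is absent from (14) because it cancels when the filter is normalized. This is why scalar commutators cost no communication.

To pass from one cell to the whole horizon, let $Y^k$ be any function of $b^k$, and let $Y=(Y^1,\dots,Y^N)$. For a function $V$ of $y$, let $V^{(k)}$ be its value after $b^k$ is redrawn independently from its conditional law given $Y^k$.

**Lemma 5.** *For $2\le p<\infty$,* $\ \|V-\mathbb E_0[V\mid Y]\|_p^2\le C_p\sum_k\|V-V^{(k)}\|_p^2$.

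*Proof.* The cells are independent given $Y$. Hence the martingale differences of $V$ along $\mathcal F_k=\sigma(Y,b^1,\dots,b^k)$ are $\mathbb E_0[V-V^{(k)}\mid\mathcal F_k]$. Apply the inequalities of Burkholder, Minkowski and Jensen. ∎

## IV. A Distributed Implementation of the Nonlinear Filter

For $0<\eta\le1$, *quantization at resolution $\eta$* means clipping to $[-1/\eta,1/\eta]$ and rounding to the nearest multiple of $\eta$, with ties toward zero. This map is odd and uses $O(1+\log(1/\eta))$ bits. Its error at $z$ is at most $\eta(1+z^2)$.

The kernel in (9) has a singular value expansion in $L^2([0,1]^2)$,

$$\frac{(t-s)_+^r}{r!}=\sum_{j\ge1}\varsigma_j\,e_j(s)\,e_j'(t),\qquad \varsigma_j\le Cj^{-(r+1)},\tag{15}$$

where $(e_j)$ and $(e_j')$ are two orthonormal families. Indeed, the associated operator $\mathcal V$ is the $(r+1)$-th power of the integration operator, whose singular values are $2/((2j-1)\pi)$. The bound follows from Ky Fan's inequality for the singular values of a product.

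**Algorithm 1** (sensor $i$, with parameters $r\le\kappa$, $N\ge2$ and $K=\lceil\log_2N\rceil$).

1. In cell $k$, compute $M_i^k$ as in Case N. For $j\le K$, also compute $\zeta_{ij}=\int e_j\,db_i^k$ and $\zeta'_{ij}=\int e'_j\,db_i^k$.
2. Quantize the entries of $M_i^k$ at resolution $N^{-(r+2)}$. Quantize $\zeta_{ij}$ and $\zeta_{ij}'$ at resolution $(j/K)^{r+1}$.
3. Broadcast the quantized values at the end of the cell.
4. At time $T$, output the conditional mean of $\varphi(x(T))$ given all broadcasts.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $r\ge1$ be an integer.*

1. *If $r\le\kappa$, then $\mathcal E(B)\le CB^{-(2r+1)}$.*
2. *If $r\le\kappa_0$, then $\mathcal E_{\rm lin}(q)\le Cq^{-(2r+1)}$.*

*Both bounds are attained without interaction or randomization.*

*Proof.* 1) Since $\sum_{j\le K}\log(K/j)=O(K)$, Algorithm 1 uses $O(NK)$ bits. Let $Y^k$ collect the broadcasts of cell $k$, and let a tilde denote a quantized value.

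For $i\ne l$, (15) gives $Q_{il}^k=\sum_j\varsigma_j\zeta_{ij}\zeta'_{lj}$. The approximation $\tilde Q_{il}^k=\sum_{j\le K}\varsigma_j\tilde\zeta_{ij}\tilde\zeta'_{lj}$ is a function of $Y^k$. Their difference is a sum over $j$ of independent centered terms, the $j$-th being $\mathcal O(\max\{j,K\}^{-(r+1)})$. Therefore

$$Q_{il}^k-\tilde Q_{il}^k=\mathcal O(K^{-r-1/2}),\qquad M^k-\tilde M^k=\mathcal O(N^{-r-2}).$$

Redrawing cell $k$ given $Y^k$ preserves the law of $y$. It also leaves $\tilde Q^k$, $\tilde M^k$, $p_k$ and $\gamma_k$ unchanged. Applying (14) to both records gives

$$F-F^{(k)}=\mathcal O\big(N^{-r-1}K^{-r-1/2}+N^{-r-3/2}\big)=\mathcal O\big(N^{-r-1}K^{-r-1/2}\big).$$

By Lemma 5, $F-\mathbb E_0[F\mid Y]=\mathcal O((NK)^{-r-1/2})$. Lemma 2.1 transfers this bound to $L^2(\mathbb P)$. The output $\mathbb E[F\mid Y]$ is at least as close to $F$ in that norm. It remains to take the largest $N$ allowed by the budget. Bounded budgets are absorbed into $C$.

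2) Broadcast the $m(r+1)N$ linear statistics $Y^k=M^k$ of Case L. By (14), $F-F^{(k)}=\mathcal O(N^{-r-1})$. Conclude as before. ∎

## V. Fundamental Limits on Estimation Performance

We now show that the exponents in Theorem 1 cannot be improved. The reason is that (14) contains $N$ products of data held by different sensors.

### A. A two-party lower bound

We use the following case of [25, Corollary 2.4]. If $a$ is uniform on $\{\pm1\}^N$ and $P$ is an orthogonal projection of rank $\nu$, then for every $z\in\mathbb R^N$,

$$\Pr\big(|Pa-z|<\tfrac12\sqrt\nu\big)\le2e^{-c\nu},\tag{16}$$

where $c>0$ is an absolute constant.

**Lemma 6.** *For each $c_1>0$ there are $c_2>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $d\in\mathbb R^N$ satisfy*

$$\#\{k:|d_k|\ge c_1\}\ge c_1N,\qquad|d|^2\le N/c_1.\tag{17}$$

*Two parties hold independent vectors $a,a'\in\mathbb R^N$ and follow a deterministic protocol of one of two kinds:*

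- *the vectors are uniform on $\{\pm1\}^N$, and at most $c_2N$ bits are exchanged;*
- *the vectors are standard Gaussian, and at most $c_2N$ adaptively chosen linear functionals, each of one vector, are exchanged.*

*Let $\hat F$ be the output of either party. Then for all measurable $\psi,\psi'$,*

$$\Pr\Big(\Big|\psi(a)+\psi'(a')+\sum_kd_ka_ka_k'-\hat F\Big|\ge c_2\sqrt N\Big)\ge c_2.$$

*Proof.* The inputs that produce a given transcript $\Pi$ form a product set. Thus $a$ and $a'$ are independent given $\Pi$. Let $\Sigma,\Sigma'$ be their conditional covariances. We claim that, with probability at least $1/2$, each has at most $c_1N/4$ eigenvalues below $1/8$.

In the Gaussian case, both are orthogonal projections of corank at most $c_2N$, which proves the claim for small $c_2$. In the binary case, with probability at least $1/2$ the product set has measure at least $2^{-c_2N-1}$, and then so do both of its sides. Suppose that $\Sigma$ has $\nu\ge1$ eigenvalues below $1/8$, and let $P$ project onto their eigenvectors. By Markov's inequality, $|P(a-\mathbb E[a\mid\Pi])|<\sqrt\nu/2$ on at least half of that side. Now (16) gives $2^{-c_2N-2}\le2e^{-c\nu}$. The claim follows for small $c_2$ and large $N$.

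Draw $(\tilde a,\tilde a')$ independently from the conditional law of $(a,a')$ given $\Pi$, and put

$$J=\sum_kd_k(a_k-\tilde a_k)(a'_k-\tilde a'_k).$$

Let $P_+,P_+'$ project onto the eigenvectors of $\Sigma,\Sigma'$ with eigenvalues at least $1/8$. On the event of the claim, $P_+\operatorname{diag}(d)P_+'$ differs from $\operatorname{diag}(d)$ by a matrix of rank at most $c_1N/2$. By (17) and the Eckart–Young theorem,

$$\mathbb E[J^2\mid\Pi]=4\operatorname{tr}\big(\operatorname{diag}(d)\Sigma\operatorname{diag}(d)\Sigma'\big)\ge\tfrac1{16}\|P_+\operatorname{diag}(d)P_+'\|_{\rm HS}^2\ge\frac{c_1^3N}{32}.$$

Each of the pairs $(a,a')$, $(a,\tilde a')$, $(\tilde a,a')$, $(\tilde a,\tilde a')$ has the original law and produces the transcript $\Pi$. In particular, $\mathbb EJ^4\le C|d|^4\le CN^2$. The Paley–Zygmund inequality gives $\Pr(|J|\ge c\sqrt N)\ge c$.

Finally, $J$ is the alternating sum of the errors at the four pairs, because $\psi$, $\psi'$ and $\hat F$ cancel. One of these four identically distributed errors therefore has modulus at least $|J|/4$. Decreasing $c_2$ completes the proof. ∎

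### B. Optimality of the exponents

**Theorem 2.** *Suppose that Assumption 1 holds.*

1. *Let $\kappa<\infty$, and let $\varphi$ be sensitive to $\Omega_\kappa^{il}$ for some $i\ne l$. Then for every $B$-bit protocol and every sensor $j$,*

$$\mathbb P\big(|\hat F_j-F|\ge cB^{-\kappa-1/2}\big)\ge c.\tag{18}$$

*Consequently,*

$$cB^{-(2\kappa+1)}\le\mathcal E(B)\le CB^{-(2\kappa+1)}.$$

2. *Let $\kappa_0<\infty$, and let $\varphi$ be sensitive to $\Omega_{\kappa_0}^{il}$ for some $i,l$. Then*

$$cq^{-(2\kappa_0+1)}\le\mathcal E_{\rm lin}(q)\le Cq^{-(2\kappa_0+1)}.$$

*Proof.* The upper bounds are Theorem 1. For the lower bounds, use Case N with $r=\kappa$ in part 1, and Case L with $r=\kappa_0$ in part 2.

We may assume $i\neq l$ in part 2 as well. If $i=l$, replace sensor $i$ by two sensors $i',i''$, each with observation function $h_i/\sqrt2$, and set $y_i=(y_{i'}+y_{i''})/\sqrt2$. This leaves $L$, $\pi_T$ and $\kappa_0$ unchanged, and $\Omega_r^{i'i''}=\Omega_r^{ii}/2$. A linear protocol for the old network is simulated with at most $2q$ messages. The output of any old sensor other than $i$ remains a valid output, and such a sensor exists because $m\ge2$. The argument below bounds the error of every sensor, so this suffices. By (6), we may also assume $i<l$. We work under $\mathbb P_0$.

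*Step 1: a global expansion.* Let $\mathcal M=(M^1,\dots,M^N)$ and $g_k^{jj'}=\mathbb E_0[\gamma_k^{jj'}\mid\mathcal M]$. Like $\gamma_k^{jj'}$, this variable depends only on the cells other than $k$.

The vector $\mathcal M$ determines $y$ on the grid. Bounded continuous functions of finitely many values of $y$ are dense among the square-integrable functions of $y$. Hence, on that space, $\mathbb E_0[\,\cdot\mid\mathcal M]$ converges strongly to the identity as $N\to\infty$. By Lemma 2.2, the variables (13) form a compact subset of it. Therefore

$$\max_k\|g_k^{jj'}-\gamma_k^{jj'}\|_2\to0.\tag{19}$$

Apply Lemma 5 with $Y=\mathcal M$ to $V=F-\delta^{r+1}\sum_k\sum_{j,j'}\chi_{jj'}g_k^{jj'}Q_{jj'}^k$. By (14), (19) and the independence of the cells, $\|V-V^{(k)}\|_2=o(\delta^{r+1})$ uniformly in $k$. Thus

$$F=F_0(\mathcal M)+\delta^{r+1}\sum_k\sum_{j,j'}\chi_{jj'}g_k^{jj'}Q_{jj'}^k+e,\qquad\|e\|_2=o(\delta^{r+1/2}),\tag{20}$$

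for some function $F_0$.

*Step 2: reduction to two parties.* We generate $y$ from public data $\mathcal R$, which include $\mathcal M$ and the seed, and two vectors $a,a'$. The three are mutually independent. Given $\mathcal R$, the record $y_i$ will depend only on $a$, the record $y_l$ only on $a'$, and all other records will be fixed. Moreover, (20) will take the form

$$F=\psi(a)+\psi'(a')+\delta^{r+1}\sum_kd_ka_ka_k'+e,\qquad d_k=g_k^{il}\Delta_k.\tag{21}$$

Here $\psi,\psi',d$ are determined by $\mathcal R$. The variable $\Delta_k$ is independent of $g_k^{il}$ and has all moments. Its law does not depend on $k$ or $N$, and it is not almost surely zero.

In Case N, draw $\mathcal M$ and the records of the sensors other than $i,l$. For each $k$, draw two conditionally independent candidates $b_i^{k,\pm}$ given $M_i^k$, and likewise $b_l^{k,\pm}$ given $M_l^k$. Make all of these public. Independent uniform signs $a_k,a_k'$ select the actual candidates. The resulting record has law $\mathbb P_0$. The only terms of the sum in (20) that involve both sign vectors are the $Q_{il}^k$. So (21) holds with

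$$\Delta_k=\tfrac14\sum_{u,u'\in\{\pm1\}}uu'\,Q_{il}\big(b_i^{k,u},b_l^{k,u'}\big).$$

To see that $\Delta_k$ is nondegenerate, define a bounded operator $\mathcal K\ge0$ on $L^2[0,1]$ by

$$\langle\theta,\mathcal K\theta\rangle=\tfrac12\,\mathbb E_0\operatorname{Var}\Big(\int\theta\,db_i\ \Big|\ M_i\Big).$$

The same operator arises for sensor $l$. By (15), $\mathbb E_0\Delta_k^2=\|\mathcal K^{1/2}\mathcal V\mathcal K^{1/2}\|_{\rm HS}^2$. Since $\mathcal V$ has infinite rank, it suffices to show that $\ker\mathcal K$ is finite-dimensional.

Let $\nu$ be the number of entries of $M_i$, and suppose that $\ker\mathcal K$ contains $\nu+1$ orthonormal functions. Their Wiener integrals form a standard Gaussian vector $\zeta\in\mathbb R^{\nu+1}$ that is almost surely a function of $M_i$. The entries of $M_i$ lie in a finite sum of Wiener chaoses. Once the part of $b_i$ independent of $\zeta$ is fixed, they are polynomials in $\zeta$. We obtain a polynomial map $\mathbb R^{\nu+1}\to\mathbb R^\nu$ that is injective on a set of full Lebesgue measure. Near a point of maximal rank, this map is a projection in suitable smooth coordinates, with fibers of positive dimension. That contradicts Fubini's theorem.

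In Case L, choose unit vectors $\theta,\theta'\in L^2[0,1]$, orthogonal to the polynomials of degree at most $r$, with $\Delta=\langle\theta',\mathcal V\theta\rangle\ne0$. They exist because $\mathcal V$ has infinite rank. Put $a_k=\int\theta\,db_i^k$ and $a_k'=\int\theta'\,db_l^k$, and make all orthogonal Gaussian coordinates public. These determine $\mathcal M$.

The coefficient of $a_ka_k'$ in $Q_{il}^k$ is $\Delta$. In $Q_{li}^k$ it is $(-1)^{r+1}\Delta$, because $(t-s)^r\theta(s)\theta'(t)$ integrates to zero over the unit square. By (6), $g_k^{li}=(-1)^{r+1}g_k^{il}$. Hence (21) holds with $\Delta_k=\Delta$.

*Step 3: conclusion.* Since $u_T^\varphi=\varphi$, sensitivity says that $\|\gamma^{il}(T,T)\|_2>0$. By Lemma 2.2 and (19), for large $N$ at least $cN$ indices satisfy $\mathbb E_0d_k^2\ge c$. Also $\mathbb E_0d_k^4\le C$ for all $k$.

By the Paley–Zygmund inequality, the number of $k$ with $|d_k|\ge c$ has mean at least $cN$. This number is at most $N$, so it exceeds $cN/2$ with probability at least $c/2$. Together with Markov's inequality for $|d|^2$, this shows that (17) holds with probability at least $c_1$, for some $c_1>0$ independent of $N$.

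Take $N$ to be a sufficiently large constant multiple of the budget. Given $\mathcal R$, the protocol is a deterministic two-party protocol, and the output of any sensor can be computed by one of the parties. Apply Lemma 6 to (21), divided by $\delta^{r+1}$, and remove $e$ by Chebyshev's inequality. This gives

$$\mathbb P_0\big(|\hat F_j-F|\ge cN^{-r-1/2}\big)\ge c.$$

Lemma 2.1, applied to the indicator of this event, gives the same statement under $\mathbb P$. This proves (18) and both lower bounds. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2.1, there is no almost sure representation $F=\Phi(\xi_1(y_1),\dots,\xi_m(y_m))$ with finite-dimensional measurable statistics $\xi_i$ and a locally Hölder function $\Phi$ on Euclidean space.*

*Proof.* With $B$ bits, all the statistics could be quantized at resolution $2^{-cB}$. The resulting error, multiplied by $B^{\kappa+1/2}$, would tend to zero in probability. This contradicts (18). ∎

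## VI. Lossless Decomposition into Local Filters

We next ask when the exact structure of the Kalman filter survives. For nondegenerate process noise, finitely many commutators decide the question.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\Gamma=\sigma\sigma^T$ is positive definite at every point. The following are equivalent.*

*(a) $\kappa_0\ge4n$.*

*(b) $\kappa_0=\infty$.*

*(c) There are local filters*

$$d\xi_i=A\xi_i\,dt+\beta_i\,dy_i,\qquad\xi_i(0)=0,\tag{22}$$

*of order at most $2n$ such that, for every admissible $\mu$, $T$ and $\varphi$, the estimate $F$ is a smooth function of $\sum_i\xi_i(T)$.*

*If $\kappa=\kappa_0$, these are also equivalent to:*

*(d) For every admissible $\mu$, $T$ and $\varphi$, a representation of the form in Corollary 1 exists.*

*Proof.* Clearly (b) implies (a), and (c) implies (d). By Lemma 1.1 and Theorem 2.2, (c) implies (b). When $\kappa=\kappa_0$, Lemma 1.1 and Corollary 1 show that (d) implies (b). It remains to derive (c) from (a).

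Let $\mathcal X_r$ be the span of $1$ and all $X_{i,j}$ with $j\le r$, and let $\mathcal X_{-1}=\mathbb R$. By (a) and (6),

$$[\mathcal X_r,\mathcal X_{r'}]\subset\mathbb R\quad\text{whenever } r+r'\le4n-1.\tag{23}$$

*Step 1: the operators have order at most one.* Let $X$ have order at most one, with vector field $V$, and suppose that $[X,[L,X]]$ is scalar. Write $\mathcal L_V$ for the Lie derivative. The second-order coefficients of $[L,X]$ and $[X,[L,X]]$ are $-\frac12\mathcal L_V\Gamma$ and $-\frac12\mathcal L_V^2\Gamma$. Thus $\mathcal L_V^2\Gamma=0$. We show that $\mathcal L_V\Gamma=0$.

Fix a point $z$. As long as the trajectory of $V$ from $z$ exists, the pullback of $\Gamma$ by the flow is positive definite at $z$ and equals $\Gamma_t=\Gamma(z)+t\mathcal L_V\Gamma(z)$. Suppose that $\mathcal L_V\Gamma(z)\ne0$. After reversing $V$ if necessary, $\Gamma_t$ first becomes singular at some $t^*>0$. For $0\le t<t^*$ we have $\Gamma_t\ge(1-t/t^*)\Gamma(z)$.

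The squared speed of the trajectory in the metric $\Gamma^{-1}$ is $V(z)^T\Gamma_t^{-1}V(z)$. Since $\Gamma$ is bounded, the Euclidean speed is at most $C(1-t/t^*)^{-1/2}$, which is integrable. The trajectory therefore extends beyond $t^*$, contradicting the singularity of $\Gamma_{t^*}$.

Hence $V$ is a Killing field of $\Gamma^{-1}$, and $[L,X]$ has order at most one. By induction and (23), all elements of $\mathcal X_{2n}$ have order at most one, and the vector fields of $\mathcal X_{2n-1}$ are commuting Killing fields.

*Step 2: a dimension bound.* Choose a point where the values of these fields span a space of maximal dimension, and fields $V_1,\dots,V_\nu$ among them whose values form a basis there. Near this point, any other one is $V=\sum_jg_jV_j$ with smooth $g_j$. Commutation gives $V_kg_j=0$. The Killing equation gives

$$\sum_j\big(dg_j\otimes V_j^\flat+V_j^\flat\otimes dg_j\big)=0,\qquad V_j^\flat=\Gamma^{-1}V_j.$$

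Inserting $V_k$ yields $\sum_j(V_k^T\Gamma^{-1}V_j)\,dg_j=0$, so the $g_j$ are locally constant. A Killing field that vanishes on an open set vanishes on all of $\mathbb R^n$. The fields therefore form a space of dimension $\nu\le n$.

If $u\in\mathcal X_{2n-1}$ is a function, then $[[L,u],u]=\nabla u^T\Gamma\nabla u$ is constant by (23). So $u$ is constant whenever $\nabla u$ vanishes at one point. Modulo constants, these functions form a space of dimension at most $n$. Altogether, $\dim(\mathcal X_{2n-1}/\mathbb R)\le2n$.

*Step 3: the chain stops.* If $\mathcal X_r=\mathcal X_{r-1}$ for some $0\le r\le2n-1$, the chain is constant from there on. Otherwise $\mathcal X_{2n-1}/\mathbb R$ has dimension exactly $2n$. It then has a basis of $n$ functions $u_k$, with everywhere independent gradients, and $n$ operators with vector fields $V_j$. The matrix $(V_ju_k)$ is constant by (23), and it is invertible at the point chosen in Step 2. So the commutator is a nondegenerate bilinear form on $\mathcal X_{2n-1}/\mathbb R$.

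Let $X\in\mathcal X_{2n}$. By (23) and nondegeneracy, we can subtract an element of $\mathcal X_{2n-1}$ so that the difference commutes with $\mathcal X_{2n-1}$. It commutes with each $u_k$, so it is a function. It is annihilated by each $V_j$, so it is constant.

In both cases, $\mathcal X=\mathcal X_{2n-1}$ is invariant under $\mathrm{ad}_L$, and $[\mathcal X,\mathcal X]\subset\mathbb R$.

*Step 4: the local filters.* Let $A$ be the action of $-\mathrm{ad}_L$ on $\mathcal X/\mathbb R$, and let $\beta_i$ be the class of $h_i$. Write $\xi(y)=\sum_i\xi_i(T)$. This linear map is continuous for the supremum norm, by integration by parts.

Let $y,\Theta$ be smooth paths starting at zero, with $\xi(\Theta)=0$. Let $X_t\in\mathcal X$ solve $\dot X=-[L,X]+\dot\Theta^Th$ with $X_0=0$. The class of $X_T$ is $\xi(\Theta)$, so $X_T$ is scalar.

Put $L_t=L+\dot y^Th$. Its potential is bounded above, so $u_t^\varphi\in\mathcal P$, and the Feynman–Kac equations read $\frac d{dt}\rho_t(g)=\rho_t(L_tg)$ and $\partial_tu_t^\varphi=-L_tu_t^\varphi$. Since $\rho_t(u_t^\varphi)=\rho_T(\varphi)$, we get

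$$\frac d{dt}\rho_t(X_tu_t^\varphi)=\rho_t(\dot\Theta^Th\,u_t^\varphi)+[\dot y^Th,X_t]\,\rho_T(\varphi),$$

where the commutator is scalar. Integrate over $[0,T]$. By (3), the first term on the right integrates to the derivative of $\rho_T(\varphi)$ in the direction $\Theta$. This derivative therefore equals

$$\Big(X_T-\int_0^T[\dot y^Th,X_t]\,dt\Big)\rho_T(\varphi).$$

The factor in parentheses does not depend on $\varphi$. Hence $F=\rho_T(\varphi)/\rho_T(1)$ has zero derivative in the direction $\Theta$, at every smooth $y$.

Smooth paths are dense, so they already give the whole finite-dimensional range of $\xi$. Choose a linear right inverse $\iota$ from this range into the smooth paths. Then $F(y)=F(\iota\,\xi(y))$ for smooth $y$, and by continuity for all continuous $y$. The function $F\circ\iota$ is smooth by (3). This proves (c). ∎

**Remark 3.** The filters (22) serve all priors, including non-Gaussian ones, and their states can be added along a spanning tree. We do not claim that $A$ is stable.

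**Remark 4.** For nondegenerate process noise with $\kappa=\kappa_0$, Theorems 2 and 3 leave no intermediate regime. Either a lossless decomposition exists, or the exponent for sensitive $\varphi$ is one of $3,5,\dots,8n-1$.

## VII. Examples

In each example, the first nonscalar commutator is a function, and $x(T)$ has full support. By Lemma 1.2, for every prior and horizon, the stated order holds for all $\varphi$ outside a proper linear subspace.

### A. Example 1: nonlinear sensors

Direct computation gives $\Omega_1^{il}=-\nabla h_i^T\sigma\sigma^T\nabla h_l$. Consider a planar Brownian target with smoothed range sensors $h_i(z)=(1+|z-z_i|^2)^{1/2}$. The function $\nabla h_i^T\nabla h_l$ vanishes at $z_i$ and tends to $1$ at infinity. Hence $\kappa=1$ and $\mathcal E(B)=\Theta(B^{-3})$.

Now let the same sensors observe the position $z$ of a target with $dz=v\,dt$ and $dv=dw$. Then

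$$X_{l,1}=v^T\nabla h_l,\qquad X_{l,2}=v^T\nabla^2h_l\,v+\nabla h_l^T\nabla_v.$$

By (6), $\Omega_1^{il}=\Omega_2^{il}=0$ and $\Omega_3^{il}=\nabla h_i^T\nabla h_l$. Thus $\mathcal E(B)=\Theta(B^{-7})$. The smoother motion lowers the cost of an excess error $\epsilon$ from order $\epsilon^{-1/3}$ bits to order $\epsilon^{-1/7}$ bits.

### B. Example 2: linear sensors and a rotational drift

Let $\sigma=I$ and $h_i(z)=c_i^Tz$. Then $\Omega_1^{il}$ is scalar and $X_{l,1}=c_l^T(\nabla+f)$. With $\nabla f$ the Jacobian of $f$, (6) gives

$$\Omega_2^{il}=c_i^T(\nabla f-\nabla f^T)c_l.$$

If this is nonconstant for some pair of sensors, then $\mathcal E(B)=\Theta(B^{-5})$.

### C. Example 3: scalar systems

Let $n=1$, $\sigma=1$ and $h_i(z)=c_iz$ with $c_i\neq0$. Write $L=\frac12(\partial+f)^2-\frac12\eta$, where $\eta=f'+f^2+z^2\sum_ic_i^2$. Then

$$\Omega_1^{il}=-c_ic_l,\qquad\Omega_2^{il}=0,\qquad\Omega_3^{il}=-\tfrac12c_ic_l\,\eta''.$$

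If $f'+f^2$ is a polynomial of degree at most two, which is the condition of Beneš [10], Theorem 3 gives a lossless decomposition. Otherwise $\kappa=3$, and Lemma 1.2 shows that the state itself is sensitive. Its excess mean square error is then $\Theta(B^{-7})$ for every prior and horizon. The drift $\tanh z$ belongs to the first class and $\sin z$ to the second. In particular, the threshold $4n$ in Theorem 3 is sharp for $n=1$.

## VIII. Conclusion

For smooth diffusion models and sensitive estimation targets, one commutator index determines the exact order of communication needed to approach the centralized filter. Interaction cannot improve this order, and neither can event-triggering when its timing is counted. For nondegenerate process noise, a finite commutator test decides whether a lossless decomposition into linear local filters exists. The results concern a fixed horizon and a fixed number of sensors. The dependence of the constants on these two quantities, and the computational cost of the fusion step, remain open.

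## Appendix A: Proof of Lemma 1

1) For $g\in\mathcal P$, $\pi_t(g)$ is almost surely continuous in $t$, and $\pi_0=\mu$. This proves the first claim.

If $\Omega$ has positive order, there are a point $z$ and a polynomial $\varphi$ with $\varphi(z)=0\ne(\Omega\varphi)(z)$. Take $\mu$ to be the point mass at $z$. If $\Omega$ is a nonconstant function, take $\mu$ uniform on two points where its values differ, and take $\varphi$ to be a coordinate separating them.

2) The difference of the two sides of (7) is linear in $\varphi$. For $\varphi=\Omega$ it is a posterior variance. This variance is positive, because $\pi_T$ is equivalent to the law of $x(T)$.

Now let $h$ be injective, and suppose that no $h_j$ is sensitive. By continuity in $y$ and the full support of Wiener measure, $\operatorname{Cov}_{\pi_T}(h,\Omega)=0$ for every continuous record starting at zero. Take a record that vanishes until $T-\tau$ and then moves linearly to $\vartheta\in\mathbb R^m$. Let $\tau\to0$. By dominated convergence, the covariance vanishes under the probability measure $\nu_\vartheta\propto e^{\vartheta^Th}\nu$, where

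$$\nu(g)=\mathbb E\Big[g(x(T))\exp\Big(-\tfrac12\int_0^T|h(x)|^2dt\Big)\Big].$$

This covariance equals $\nabla_\vartheta\,\nu_\vartheta(\Omega)$. Hence there is a constant $\omega$ with $\int(\Omega-\omega)e^{\vartheta^Th}d\nu=0$ for all $\vartheta$. Uniqueness of the Laplace transform and injectivity of $h$ give $\Omega=\omega$ $\nu$-almost everywhere. Since $\nu$ is equivalent to the law of $x(T)$, this is a contradiction. ∎

## Appendix B: Proof of Lemma 2

1) By Jensen's inequality, both moments are at most $\mathbb E\exp\big(\frac{\alpha+\alpha^2}2\int_0^T|h(x)|^2dt\big)$. This is finite for small $\alpha$, by the Gaussian tail of $\sup_t|x(t)|$. The norm comparisons follow from Hölder's inequality.

We prove 3) before 2). Under Assumption 1, $x^{t,z}$ and $\log\Lambda_{t,T}$ have versions that are smooth in $z$. The derivatives of $x^{t,z}$ of positive order have moments bounded uniformly in $z$ [26]. Therefore

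$$D\big[\Lambda_{t,T}\,\varphi(x^{t,z}(T))\big]=\Lambda_{t,T}\,\Xi_D(z),$$

where $\Xi_D$ is a polynomial, with coefficients in $\mathcal P$, in the derivatives of $\varphi(x^{t,z}(T))$ and the positive-order derivatives of $\log\Lambda_{t,T}$. Each of the latter has the form

$$\int_t^T\partial_z^{\beta}\big[h(x^{t,z})\big]^T\big(dy-h(x^{t,z})\,d\tau\big)$$

plus time integrals of products of positive-order derivatives of $h(x^{t,z})$.

Under the law $\Lambda_{t,T}\mathbb P_0$, the integrator above is a Brownian motion and the state keeps its law. So, for every finite $p\ge1$,

$$\mathbb E_0\big[\Lambda_{t,T}|\Xi_D(z)|^p\big]\le C(1+|z|)^C.\tag{24}$$

Take $p=1$, and apply (24) also to the further derivatives of order at most $n$. Sobolev's inequality bounds the expected supremum of $|\Lambda_{t,T}\Xi_D|$ over the unit cube at $j\in\mathbb Z^n$ by $C(1+|j|)^C$. This justifies differentiation under $\mathbb E^w$, so that $Du_t^\varphi=\mathbb E^w[\Lambda_{t,T}\Xi_D]$. Summing the suprema of $|Du_t^\varphi|$ over the cubes, with weights $(1+|j|)^{-C-n-1}$, defines $G$ and proves 3).

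2) Delete the interval $(s,t)$ and join the remaining increments of $y$. By time homogeneity and the Markov property, $\rho_s(u_t^1)$ is the likelihood of the joined record in the model with horizon $T-(t-s)$. In that model, $\ell_{s,t}^\varphi(D)$ is the conditional expectation of $\Xi_D(x(s))$ given the record. By (24) and Jensen's inequality, all its moments are bounded under the law of that model. Part 1 transfers the bounds to $\mathbb P_0$.

For continuity, write the numerator as the average of $\Lambda_{0,s}\Lambda_{t,T}\Xi_D$ over a state that is held constant on $(s,t)$. The integrand is continuous in probability in $(s,t)$, by the continuity of the flow and its derivatives. It is bounded in $L^{1+\alpha/2}(\mathbb P_0)$, since the likelihood has a bounded moment of order $1+\alpha$ and $\Xi_D$ has all moments under $\mathbb P_0$. Thus the numerator is continuous in $L^1$, and so is the positive denominator. Their ratio is continuous in probability. The moment bounds upgrade this to continuity in every $L^p$. ∎

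## Appendix C: Proof of Lemma 4

It suffices to consider small $\delta$. Put $s=t_{k-1}$, $t=t_k$, $b=b^k$ and $\varepsilon=\sqrt\delta$. Let $S_R$ be $S(1)$ truncated after order $R\ge2r+2$.

For deterministic $g\in\mathcal P$, Itô's formula gives the Zakai equation

$$U_{s,\tau}g=g+\int_s^\tau U_{s,\tau'}(\mathcal Ag)\,d\tau'+\sum_i\int_s^\tau U_{s,\tau'}(h_ig)\,dy_i(\tau').$$

After rescaling time, this is the Itô form of (8). Iterate it, assigning weight two to a time integral and weight one to a stochastic integral. Then $U_{s,t}g-S_Rg$ is a finite sum of iterated Itô integrals of weight $R+1$ or $R+2$, with integrands $U_{s,\tau}(Dg)$ for certain $D\in\mathcal D$.

For small $\delta$ and initial point $z$, we have $\mathbb E_0\Lambda_{s,\tau}^4=\mathbb E\exp(6\int_s^\tau|h|^2)\le Ce^{C\delta|z|^2}$. Suppose that $|Dg(z)|\le G(1+|z|)^C$ for the finitely many $D$ involved. The Cauchy–Schwarz inequality and the Itô isometry then give

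$$\|(U_{s,t}g-S_Rg)(z)\|_2\le CG\,\delta^{(R+1)/2}(1+|z|)^Ce^{C\delta|z|^2}.$$

The measure $\rho_s$, the cell $b^k$ and the function $u_t^\varphi$ are independent. The mean of $\rho_s$ is the law of $x(s)$, which has a Gaussian tail. Taking $g=u_t^\varphi$ and using Lemma 2.3, we obtain

$$\mathbb E_0\big|\rho_T(\varphi)-\rho_s(S_Ru_t^\varphi)\big|\le C\delta^{(R+1)/2}.$$

The same bound holds with $1$ in place of $\varphi$. Divide by $\rho_s(u_t^1)$, which has the law of $\rho_{T-\delta}(1)$ and hence a bounded moment of order $-\alpha$. Writing $\ell=\ell_{s,t}$, Markov's inequality gives

$$F=\frac{\ell^\varphi(S_R)+e_1}{\ell^1(S_R)+e_2},\qquad\mathbb P_0\big(|e_1|+|e_2|>\delta^{R/4}\big)\le C_R\,\delta^{cR},$$

where $c$ does not depend on $R$.

Since $\ell^1(1)=1$, the formal quotient $\ell^\varphi(S(1))/\ell^1(S(1))=\sum_j\varepsilon^jF_j$ is well defined. By Lemma 2.2, each $F_j$ is $\mathcal O(1)$. So is $\Upsilon$, defined as one plus the largest modulus of a coefficient of $\ell^\varphi(S_R)$ or $\ell^1(S_R)$.

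Consider the event on which $\Upsilon\le\delta^{-1/4}$ and $|e_1|+|e_2|\le\delta^{R/4}$. There the denominators exceed $1/2$ for small $\delta$, and Taylor's formula gives

$$\Big|F-\sum_{j\le2r+2}\varepsilon^jF_j\Big|\le C\Upsilon^C\big(\varepsilon^{2r+3}+\delta^{R/4}\big).$$

The complementary event has probability at most $C_R\delta^{cR}$. On it we use the Cauchy–Schwarz inequality, since $F$ and the $F_j$ are $\mathcal O(1)$. Given $p$, choose $R$ large enough. This shows that

$$F=\sum_{j\le2r+2}\varepsilon^jF_j+\mathcal O(\delta^{r+3/2}).$$

Finally, insert (10) into the formal quotient. The factor $e^\lambda$ cancels. Modulo $\varepsilon^{2r+3}$, the quotient equals

$$\frac{\ell^\varphi(\bar S)}{\ell^1(\bar S)}+\varepsilon^{2r+2}\sum_{i,l}\chi_{il}Q_{il}^k\big(\ell^\varphi(\Omega_r^{il})-\ell^\varphi(1)\,\ell^1(\Omega_r^{il})\big).$$

The first term, truncated after order $2r+2$, is a polynomial $p_k(M^k)$. Its coefficients are polynomials in $\varepsilon$ and finitely many values of $\ell^\varphi$ and $\ell^1$. They are therefore $\mathcal O(1)$ and do not depend on cell $k$. This proves (14). ∎
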